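# Convergence of the Generalized Bregman ADMM for Nonconvex Objectives with Linear Constraints: The Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case penalty threshold of the generalized Bregman alternating direction method of multipliers (ADMM) of Yao and Lu. The smooth term is assumed to have curvature in $[-\rho,\ell]$, where $\rho\ge0$ and $\ell>0$. The kernel is differentiable and 1-strongly convex, and its gradient is $L_h$-Lipschitz, with $L_h=\infty$ allowed. For each relaxation factor $\alpha\in(0,2)$ we identify a number $\beta^*$ with two properties. If the penalty exceeds $\beta^*$, the objective has the Kurdyka-Łojasiewicz property and the constraint matrix has full column rank, then every bounded run converges to a KKT point. If the penalty is below $\beta^*$, or if $\alpha\ge2$, then the method cycles on some semialgebraic problem in the plane with some admissible kernel. A penalty equal to $\beta^*$ is not treated. We give $\beta^*$ in closed form when $\rho=\ell$, $\rho=0$ or $L_h=1$, and deduce the sharp threshold under the D-Lipschitz condition of Yao and Lu. We also obtain convergence rates and a sufficient condition for locally Lipschitz gradients.

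## Keywords

Generalized Bregman ADMM, Nonconvex Optimization, Sharp Penalty Threshold, Kurdyka-Łojasiewicz Inequality, Periodic Orbits

## 1. Introduction

This paper concerns the linearly constrained problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax+y=b. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ is of class $C^1$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Eliminating $y$ gives the objective $\Theta(x):=f(x)+g(b-Ax)$.

The ADMM [1] [2] minimizes the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2$$

first in $x$ and then in $y$, and afterwards updates $\lambda$. Eckstein and Bertsekas [3] added a relaxation factor $\alpha$. For nonconvex problems, convergence with a large penalty $\beta$ was proved by Li and Pong [4], by Hong, Luo and Razaviyayn [5], and by Guo, Han and Wu [6]. Themelis and Patrinos [7] then found the tight bound. If $g$ has curvature in $[-\rho,\ell]$ and $\alpha\in(0,2)$, it reads

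$$\beta>\max\Big\{\ell,\ \frac{2\rho}{2-\alpha}\Big\}. \tag{1.2}$$

Bregman distances have entered ADMM in two ways. They can replace the quadratic penalty, as in the convex theory of [8] [9]. They can also serve as additional proximal terms, as in the nonconvex analyses [10] [11]. Building on the Lipschitz-like conditions of [12], Tan and Guo [13] used a Bregman penalty for nonconvex problems. Yao and Lu [14] combined such a penalty with relaxation in the generalized Bregman ADMM

$$\begin{cases}
x^{k+1}\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k),\\
y^{k+1}\in\arg\min_y\ \big\{g(y)-\langle\lambda^k,y\rangle+\beta D_h\big(-y-(\alpha-1)y^k,\ \alpha(Ax^{k+1}-b)\big)\big\},\\
\lambda^{k+1}=\lambda^k-\beta\big(\nabla h(\alpha(Ax^{k+1}-b))-\nabla h(-y^{k+1}-(\alpha-1)y^k)\big).
\end{cases}\tag{1.3}$$

Their main result [14, Theorem 3.1] asserts that bounded runs of (1.3) converge. It assumes that $h$ is twice differentiable and 1-strongly convex with $L_h$-Lipschitz gradient, that $\nabla g$ is D-Lipschitz with constant $L$, that $A$ has full column rank, and that a Bregman augmented Lagrangian has the Kurdyka-Łojasiewicz (KL) property. The factor $\alpha$ must lie in an interval around $1$ of length $O(L_h^{-2})$, and even $\alpha=1$ requires $\beta>\frac72LL_h^3$.

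We replace these parameter conditions by sharp ones. Put $\sigma=2-\alpha$, $\nu=1/L_h$ and

$$\omega(\alpha,L_h)=\begin{cases}\dfrac2\sigma,&\sigma^2\le2+2\nu,\\[2mm] \sqrt{\dfrac{\sigma^2-4\nu}{\sigma^2-(1+\nu)^2}},&\sigma^2>2+2\nu.\end{cases}\tag{1.4}$$

Under the remaining hypotheses of [14], the method converges for every $\alpha\in(0,2)$ once

$$\beta>\omega(\alpha,L_h)\,LL_h.$$

It can cycle if the reverse strict inequality holds, or if $\alpha\ge2$ (Corollary 3.1). For $\alpha=1$ the threshold is $2LL_h$.

This follows from a sharp threshold $\beta^*$ for curvature bounds $[-\rho,\ell]$ and any $L_h\in[1,\infty]$ (Theorems 3.1 and 3.3). For $L_h=1$ the threshold is the one in (1.2). For $L_h>1$ it can be strictly larger, so the Euclidean bound does not carry over to (1.3). It nevertheless stays finite at $L_h=\infty$. For example, if $g$ is convex with $\ell$-Lipschitz gradient and $\alpha=1$, the threshold is $\ell$ for the Euclidean kernel and $9\ell/8$ over all differentiable 1-strongly convex kernels.

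**Remark 1.1** Sharpness refers to the worst case over a class of problems and kernels. A particular instance may converge with a smaller penalty.

The closest earlier analysis is [7]. From it we take the merit function, which is the Douglas-Rachford envelope, and the idea of estimating its decrease by Lemma 2.1. Exact relaxation ranges for two unequal scalar stepsizes are known in the convex setting; see [15] and its references. Our long cycles adapt the roots-of-unity construction that Goujaud, Taylor and Dieuleveut [16] devised for the heavy-ball method. The KL argument follows [17] [18]; a related passage from an objective to an objective plus a quadratic term appears in [19]. The new step is to reduce the effect of an arbitrary kernel to one inequality on a planar disc, and to show that a strict violation of this inequality produces a cycle.

Section 2 collects the tools. Section 3 constructs the threshold and proves convergence, rates and sharpness. Section 4 concludes.

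## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. We write $t_+=\max\{t,0\}$ and $1/\infty=0$.

**Definition 2.1** For a differentiable $\phi:\mathbb R^m\to\mathbb R$, let
$$D_\phi(v,v')=\phi(v)-\phi(v')-\langle\nabla\phi(v'),v-v'\rangle .$$
We say that $\phi$ has *curvature in* $[a,a']$ if $\phi-\frac a2\|\cdot\|^2$ and $\frac{a'}2\|\cdot\|^2-\phi$ are convex.

**Definition 2.2** ([12] [14]) The gradient $\nabla g$ is *D-Lipschitz* with constant $L$ if
$$\|\nabla g(y)-\nabla g(y')\|\,\|y-y'\|\le L\langle\nabla h(y)-\nabla h(y'),y-y'\rangle\quad\text{for all }y,y'.$$

If in addition $\nabla h$ is $L_h$-Lipschitz, then $\nabla g$ is $LL_h$-Lipschitz, so $g$ has curvature in $[-LL_h,LL_h]$.

**Lemma 2.1** Let $\phi$ have curvature in $[a,a']$ with $a<a'$. Put $d=v'-v$ and $p=\nabla\phi(v')-\nabla\phi(v)$. Then
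$$D_\phi(v,v')\ge\frac12\langle p,d\rangle-\frac{\langle a'd-p,\ p-ad\rangle}{2(a'-a)},\qquad\langle a'd-p,\ p-ad\rangle\ge0 .$$
In particular $\|p\|\le\max\{|a|,|a'|\}\|d\|$.

**Proof.** Applying [20, Theorem 2.1.5] to $\phi-\frac a2\|\cdot\|^2$ gives
$$D_\phi(v,v')-\frac a2\|d\|^2\ge\frac{\|p-ad\|^2}{2(a'-a)},$$
which is the first inequality rearranged. Adding it to the same inequality with $v,v'$ exchanged gives the second. The second says that $p$ lies in the ball with diameter $[ad,a'd]$. □

**Lemma 2.2** Let $a\le a'$, $d\ne0$ and $\langle a'd-p,p-ad\rangle\ge0$. Then $Sd=p$ for some symmetric matrix $S$ with spectrum in $[a,a']$.

**Proof.** Put $s=p-ad$, so that $\|s\|^2\le(a'-a)\langle s,d\rangle$. Take $S=aI$ if $s=0$, and $S=aI+ss^{\mathrm T}/\langle s,d\rangle$ otherwise. □

We denote the regular and limiting subdifferentials by $\hat\partial$ and $\partial$ [21]. We use Fermat's rule, the sum rule for a $C^1$ summand, and the closedness of $\partial F$ along sequences $x_j\to x$ with $F(x_j)\to F(x)$.

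**Definition 2.3** A triple $(x^*,y^*,\lambda^*)$ is a *KKT point* of (1.1) if
$$A^{\mathrm T}\lambda^*\in\partial f(x^*),\qquad\lambda^*=\nabla g(y^*),\qquad Ax^*+y^*=b.$$
Given the last two conditions, the first is equivalent to $0\in\partial\Theta(x^*)$.

**Definition 2.4** ([18]) Let $\Phi_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to\mathbb R_+$ with $\varphi(0)=0$ that are $C^1$ with $\varphi'>0$ on $(0,\eta)$. A proper lower semicontinuous $F$ has the *KL property* at $\bar x\in\operatorname{dom}\partial F$ if there are $\eta>0$ and $\varphi\in\Phi_\eta$ such that
$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1 \tag{2.1}$$
for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\eta$.

Proper lower semicontinuous semialgebraic functions have this property at every point of $\operatorname{dom}\partial F$; see [18].

**Lemma 2.3** ([18], uniformized KL property) Suppose that $F$ is constant on a compact set $\Omega$ and has the KL property at each of its points. Then there are $\varepsilon,\eta>0$ and $\varphi\in\Phi_\eta$ such that (2.1) holds whenever $\bar x\in\Omega$, $\operatorname{dist}(x,\Omega)<\varepsilon$ and $F(\bar x)<F(x)<F(\bar x)+\eta$.

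## 3. Convergence Analysis

As in [14], the subproblems of (1.3) are assumed to be solvable. Let $w^k=(x^k,y^k,\lambda^k)$ be any resulting sequence. Fermat's rule gives

$$A^{\mathrm T}\big(\lambda^k-\beta(Ax^{k+1}+y^k-b)\big)\in\partial f(x^{k+1}),\qquad\lambda^{k+1}=\nabla g(y^{k+1}). \tag{3.1}$$

**Assumption A.**

i) $f$ is proper and lower semicontinuous, $g$ is $C^1$, and $\alpha\in(0,2)$.

ii) $h:\mathbb R^m\to\mathbb R$ is differentiable and 1-strongly convex, and $\nabla h$ is $L_h$-Lipschitz with $L_h\in[1,\infty]$. The value $L_h=\infty$ means that no Lipschitz condition is imposed.

iii) $g$ has curvature in $[-\rho,\ell]$, where $\rho\ge0$ and $\ell>0$.

Recall that $\sigma=2-\alpha$ and $\nu=1/L_h$. For $z\in\mathbb C$ and $\beta>0$ define

$$\begin{aligned}
Q(z)&=\frac{\langle\ell-z,\ z+\rho\rangle}{\ell+\rho},\\
N_\beta(z)&=\langle\beta-z,\ \sigma\beta+(1+\nu)z\rangle-(1-\nu)|z|\,|\beta-z|,\\
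P_\beta(z)&=N_\beta(z)-\alpha\beta Q(z).
\end{aligned}$$

The set $\mathbb D=\{Q\ge0\}$ is the closed disc with diameter $[-\rho,\ell]$. Put $\Delta(\beta)=\min_{\mathbb D}P_\beta$. The first lemma defines the threshold, and the second computes it.

**Lemma 3.1** i) The function $\Delta$ has a unique zero $\beta^*=\beta^*(\alpha,\rho,\ell,L_h)$ in $(0,\infty)$. It is negative on $(0,\beta^*)$ and positive on $(\beta^*,\infty)$. Moreover $\beta^*\ge\max\{\ell,2\rho/\sigma\}$.

ii) If $\beta>\ell$, then $P_\beta(z)/|\beta-z|^2$ attains its minimum over $\mathbb D$ on $\partial\mathbb D\cup[-\rho,\ell]$.

**Proof.** i) We have
$$\frac{P_\beta(\beta z)}{\beta^2}=N_1(z)-\alpha R_\beta(z),\qquad R_\beta(z):=\frac{\ell\rho/\beta+(\ell-\rho)\operatorname{Re}z-\beta|z|^2}{\ell+\rho},$$
and $\beta z\in\mathbb D$ if and only if $R_\beta(z)\ge0$.

Suppose that $\Delta(\beta_1)\le0$, with the minimum attained at $\beta_1z$. Then $(z,\rho)\ne(0,0)$, because $N_1(0)=\sigma>0$. Hence $R_\beta(z)$ is strictly decreasing in $\beta$, and so $\Delta(\beta)<0$ for all $\beta<\beta_1$.

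Next, $\Delta$ is continuous, $\Delta(\ell)\le P_\ell(\ell)=0$, and $\Delta(\beta)/\beta^2\to\sigma$ as $\beta\to\infty$. This gives the unique zero $\beta^*\ge\ell$ and the sign pattern. Finally, $P_\beta(-\rho)=(\beta+\rho)(\sigma\beta-2\rho)$ gives $\beta^*\ge2\rho/\sigma$.

ii) Put $\xi=z/(\beta-z)$, $a_-=-\rho/(\beta+\rho)$ and $a_+=\ell/(\beta-\ell)$. Then
$$a_+-\xi=\frac{\beta(\ell-z)}{(\beta-\ell)(\beta-z)},\qquad\xi-a_-=\frac{\beta(z+\rho)}{(\beta+\rho)(\beta-z)},\qquad a_+-a_-=\frac{\beta(\ell+\rho)}{(\beta-\ell)(\beta+\rho)}.$$
Thus $z\mapsto\xi$ maps $\mathbb D$ onto the disc with diameter $[a_-,a_+]$, boundary to boundary and real points to real points. Also

$$\frac{P_\beta(z)}{|\beta-z|^2}=\Psi(\xi):=\sigma+(\sigma+1+\nu)\operatorname{Re}\xi-(1-\nu)|\xi|-\alpha\frac{\langle a_+-\xi,\ \xi-a_-\rangle}{a_+-a_-}. \tag{3.2}$$

Fix $|\xi|=t$. Then $\Psi$ is affine in $s=\operatorname{Re}\xi$, and $s$ ranges over the interval defined by $|s|\le t$ and $(a_-+a_+)s\ge a_-a_++t^2$. At an endpoint of this interval, $\xi$ is real or lies on the boundary circle. □

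**Lemma 3.2** The threshold has the following values.

i) If $\rho=\ell$, then $\beta^*=\omega(\alpha,L_h)\,\ell$, with $\omega$ as in (1.4).

ii) If $\rho=0$, then
$$\beta^*=\ell\left(1+\frac1{2-\alpha}\max\left\{\frac{(1-\nu)^2}{4(3-\alpha+\nu)},\ \frac{(\alpha-1-\nu)_+^2}{\alpha}\right\}\right).$$

iii) If $L_h=1$, then $\beta^*=\max\{\ell,2\rho/\sigma\}$.

**Proof.** i) By homogeneity it suffices to show that $\Delta(1)=0$ when $\rho=\ell=1/\omega$. In both cases of (1.4) we have $\ell\le\sigma/2<1$. In the second case this follows from
$$\sigma^2(\sigma^2-4\nu)-4\big(\sigma^2-(1+\nu)^2\big)=(\sigma^2-2-2\nu)^2 .$$

Let $z\in[-\ell,\ell]$. If $z\ge0$, then $N_1(z)\ge\sigma(1-z)\ge2(\ell-z)$. If $z\le0$, then $N_1(z)=(1-z)(\sigma+2z)\ge2(\ell-|z|)$. Since $Q(z)\le\ell-|z|$, we get $P_1\ge0$ on the diameter.

On the circle $|z|=\ell$, the number $t=|1-z|$ ranges over $[1-\ell,1+\ell]$, and
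$$2P_1(z)=\Gamma(t):=(\sigma+1+\nu)(1-\ell^2)+(\sigma-1-\nu)t^2-2(1-\nu)\ell t .$$
By Lemma 3.1 ii), it remains to show that the minimum of $\Gamma$ on this interval is $0$.

Suppose that $\sigma^2\le2+2\nu$. Then $\ell=\sigma/2$ and $\Gamma(1+\ell)=2(1+\ell)(\sigma-2\ell)=0$. The affine function $\Gamma'$ satisfies $\Gamma'(0)\le0$ and $\Gamma'(1+\ell)=\sigma^2-2-2\nu\le0$. So $\Gamma$ is nonincreasing on the interval, as required.

Suppose that $\sigma^2>2+2\nu$. Then $\nu<1$, $0<\sigma-1-\nu<1-\nu$, and $1-\ell^2=(1-\nu)^2/(\sigma^2-4\nu)<\frac12$. Substitution gives
$$\Gamma(t)=(\sigma-1-\nu)(t-t_0)^2,\qquad t_0=\frac{(1-\nu)\ell}{\sigma-1-\nu}>\ell>1-\ell .$$
The inequality $t_0\le1+\ell$ is equivalent to $(2-\sigma)\ell\le\sigma-1-\nu$. After squaring, it follows from
$$(\sigma-1-\nu)(\sigma^2-4\nu)-(2-\sigma)^2(\sigma+1+\nu)=2(1-\nu)(\sigma^2-2-2\nu)>0 .$$

ii) Let $\beta>\ell$ and use (3.2) with $a_-=0$. Put $t=|\xi|\in[0,a_+]$. On the circle and on the diameter, $\Psi$ equals respectively
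$$\sigma-(1-\nu)t+\frac{(\sigma+1+\nu)t^2}{a_+}\qquad\text{and}\qquad\sigma-2(\alpha-1-\nu)t+\frac{\alpha t^2}{a_+}.$$
The minima over $[0,a_+]$ are
$$\sigma-\frac{(1-\nu)^2a_+}{4(\sigma+1+\nu)}\qquad\text{and}\qquad\sigma-\frac{(\alpha-1-\nu)_+^2\,a_+}{\alpha}.$$
Since $a_+=\ell/(\beta-\ell)$, both are positive exactly when $\beta$ exceeds the stated value.

iii) Let $\beta>\ell$ and $s=\operatorname{Re}\xi\in[a_-,a_+]$. The last fraction in (3.2) is at most $s-a_-$. Therefore
$$\Psi(\xi)\ge\sigma+(\sigma+2)s-\alpha(s-a_-)\ge\sigma+(\sigma+2)a_-=\frac{\sigma\beta-2\rho}{\beta+\rho}.$$
Together with Lemma 3.1 i), this proves the claim. □

We now turn to the iterates. Set
$$u^{k+1}=b-Ax^{k+1},\qquad r^k=u^{k+1}-y^k,\qquad d^k=y^{k+1}-y^k,$$
$$p^k=\lambda^{k+1}-\lambda^k,\qquad q^k=\beta(\alpha r^k-d^k),$$
and
$$V_k=\mathcal L_\beta(x^{k+1},y^k,\lambda^k)=f(x^{k+1})+g(y^k)+\langle\lambda^k,r^k\rangle+\frac\beta2\|r^k\|^2 .$$
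Within a single step we drop the superscripts on $r,d,p,q$.

**Lemma 3.3** Under Assumption A i) and ii), for every $k\ge0$,

$$\Big\|q-\frac{1+\nu}2p\Big\|\le\frac{1-\nu}2\|p\|, \tag{3.3}$$

$$V_k-V_{k+1}\ge D_g(y^k,y^{k+1})-\frac\beta2\|d\|^2+\frac1{\alpha\beta}\langle\beta d-p,\ \beta d+q\rangle . \tag{3.4}$$

**Proof.** Let $v=-\alpha u^{k+1}$ and $v'=-y^{k+1}-(\alpha-1)y^k$. Then $q=\beta(v'-v)$ and $p=\beta(\nabla h(v')-\nabla h(v))$. Inequality (3.3) is equivalent to $\langle p-q,q-\nu p\rangle\ge0$. For $1<L_h<\infty$ this is Lemma 2.1. For $L_h=\infty$ it is the strong monotonicity of $\nabla h$. For $L_h=1$ we have $p=q$.

Since $x^{k+2}$ minimizes $\mathcal L_\beta(\cdot,y^{k+1},\lambda^{k+1})$,
$$V_{k+1}\le f(x^{k+1})+g(y^{k+1})+\langle\lambda^{k+1},r-d\rangle+\frac\beta2\|r-d\|^2 .$$
Subtract this from $V_k$ and use $\lambda^{k+1}=\nabla g(y^{k+1})$ to obtain
$$V_k-V_{k+1}\ge D_g(y^k,y^{k+1})-\frac\beta2\|d\|^2+\langle\beta d-p,r\rangle .$$
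As $\alpha\beta r=\beta d+q$, this is (3.4). □

**Lemma 3.4** Under Assumption A, if $\beta>\beta^*$, then $\delta:=\Delta(\beta)/(2\alpha\beta)$ is positive and

$$V_k-V_{k+1}\ge\delta\|d^k\|^2\qquad(k\ge1). \tag{3.5}$$

**Proof.** Positivity follows from Lemma 3.1. For $k\ge1$ we have $p=\nabla g(y^{k+1})-\nabla g(y^k)$. Inserting Lemma 2.1 into (3.4) gives
$$2\alpha\beta(V_k-V_{k+1})\ge\langle\beta d-p,\ \sigma\beta d+2q\rangle-\alpha\beta\frac{\langle\ell d-p,\ p+\rho d\rangle}{\ell+\rho}.$$
By (3.3) and the Cauchy-Schwarz inequality,
$$\langle\beta d-p,\ \sigma\beta d+2q\rangle\ge\langle\beta d-p,\ \sigma\beta d+(1+\nu)p\rangle-(1-\nu)\|p\|\,\|\beta d-p\| .$$
If $d=0$, then $p=0$ and (3.5) follows. Otherwise choose $z\in\mathbb C$ with $\operatorname{Re}z=\langle p,d\rangle/\|d\|^2$ and $|z|=\|p\|/\|d\|$. Lemma 2.1 shows that $z\in\mathbb D$. The two displays give $2\alpha\beta(V_k-V_{k+1})\ge P_\beta(z)\|d\|^2\ge\Delta(\beta)\|d\|^2$. □

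Since $\beta^*\ge\max\{\ell,\rho\}$, Assumption A and $\beta>\beta^*$ imply the following property, with $B=\mathbb R^m$.

**(D)** Inequality (3.5) holds for some $\delta>0$, and $\nabla g$ is $\beta$-Lipschitz on a convex set $B$ that contains $y^k$ and $u^{k+1}$ for all $k\ge1$.

**Lemma 3.5** Under Assumption A i), ii) and (D), for all $k\ge1$,
$$\|p^k\|\le\beta\|d^k\|,\qquad\|r^k\|\le\frac2\alpha\|d^k\|,$$
$$0\le V_k-\Theta(x^{k+1})\le\beta\|r^k\|^2,\qquad\operatorname{dist}(0,\partial\Theta(x^{k+1}))\le2\beta\|A\|\,\|r^k\| .$$

**Proof.** The first bound follows from (3.1) and (D). The second follows from $\alpha\beta r=\beta d+q$, since (3.3) gives $\|q\|\le\|p\|$. For the third, note that
$$V_k-\Theta(x^{k+1})=\tfrac\beta2\|r\|^2-D_g(u^{k+1},y^k),\qquad|D_g(u^{k+1},y^k)|\le\tfrac\beta2\|r\|^2 .$$
For the fourth, (3.1) gives $A^{\mathrm T}\big(\nabla g(y^k)+\beta r-\nabla g(u^{k+1})\big)\in\partial\Theta(x^{k+1})$. □

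**Lemma 3.6** In the setting of Lemma 3.5, let $\{x^k\}$ be bounded. Then $V_k$ decreases to a finite limit $V_*$, and $d^k,r^k\to0$. Every cluster point $x^*$ of $\{x^k\}$ satisfies $\Theta(x^*)=V_*$ and $0\in\partial\Theta(x^*)$.

**Proof.** The lower semicontinuous function $\Theta$ is bounded below on bounded sets, and $V_k\ge\Theta(x^{k+1})$. Hence $V_*$ is finite and (3.5) gives $d^k\to0$. By Lemma 3.5, $r^k\to0$ and $\Theta(x^{k+1})\to V_*$.

Let $x^{k_j+1}\to x^*$. Lower semicontinuity gives $\Theta(x^*)\le V_*$. Moreover $y^{k_j}\to b-Ax^*$, and $\lambda^{k_j}=\nabla g(y^{k_j})$ converges. Passing to the limit in $V_{k_j}\le\mathcal L_\beta(x^*,y^{k_j},\lambda^{k_j})$ yields $V_*\le\Theta(x^*)$. Thus $\Theta(x^{k_j+1})\to\Theta(x^*)$. Lemma 3.5 and the closedness of $\partial\Theta$ now give $0\in\partial\Theta(x^*)$. □

We can now prove the main convergence theorem.

**Theorem 3.1** Let Assumption A hold and let $\beta>\beta^*$. Suppose that $\Theta$ has the KL property at its critical points and that $\{x^k\}$ is bounded; the latter is automatic if $\Theta$ has bounded sublevel sets. Then
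$$\sum_k\Big(\|A(x^{k+1}-x^k)\|+\|y^{k+1}-y^k\|+\|\lambda^{k+1}-\lambda^k\|\Big)<\infty .$$
The pair $(y^k,\lambda^k)$ converges to some $(y^*,\lambda^*)$, and $(x^*,y^*,\lambda^*)$ is a KKT point for every cluster point $x^*$ of $\{x^k\}$. If $A$ has full column rank, then $\{w^k\}$ has finite length and converges to a KKT point.

**Proof.** We use Assumption A iii) and $\beta>\beta^*$ only through (D). The claim about sublevel sets follows from $\Theta(x^{k+1})\le V_k\le V_1$.

Put $v_k=V_k-V_*\ge0$ for $k\ge1$. We first show that $\sum\|d^k\|<\infty$. If some $v_k$ vanishes, then $d^j=0$ for all $j\ge k$. So assume that all $v_k$ are positive.

By Lemma 3.6, we may apply Lemma 2.3 to $\Theta$ on the set $\Omega$ of cluster points of $\{x^k\}$. Let $k$ be so large that $\operatorname{dist}(x^{k+1},\Omega)<\varepsilon$ and $v_k<\eta$. Put $t_k=\Theta(x^{k+1})-V_*\le v_k$. There are two cases.

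i) If $t_k\ge v_k/2$, then (2.1), the monotonicity of $\varphi'$ and Lemma 3.5 give
$$1\le\varphi'(v_k/2)\,\frac{4\beta\|A\|}\alpha\|d^k\| .$$

ii) If $t_k<v_k/2$, then Lemma 3.5 gives $v_k\le2(v_k-t_k)\le8\beta\alpha^{-2}\|d^k\|^2$.

Define the concave function $\psi(s)=2\varphi(s/2)+2\sqrt s$, and let $C=\max\{4\beta\|A\|,\sqrt{8\beta}\}/\alpha$. In both cases,

$$C\psi'(v_k)\|d^k\|\ge1 . \tag{3.6}$$

By concavity and (3.5),
$$\psi(v_k)-\psi(v_{k+1})\ge\delta\psi'(v_k)\|d^k\|^2\ge\frac\delta C\|d^k\| .$$
Summing, we obtain for all large $k$

$$\sum_{j\ge k}\|d^j\|\le\frac C\delta\psi(v_k). \tag{3.7}$$

The other two series converge by Lemma 3.5 and the identity

$$A(x^{k+1}-x^{k+2})=d^k+r^{k+1}-r^k. \tag{3.8}$$

Hence $(y^k,\lambda^k)$ has a limit with $\lambda^*=\nabla g(y^*)$. Since $r^k\to0$, every cluster point satisfies $Ax^*+y^*=b$, and Lemma 3.6 supplies the remaining KKT condition. If $A$ is injective, then $\sum\|x^{k+1}-x^k\|<\infty$ as well. □

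**Remark 3.1** Our KL hypothesis follows from that of [14], which concerns $\mathcal L_\beta^h=\mathcal L_\beta+\beta D_h(-y,Ax-b)$. Indeed, let $w(x)=(x,b-Ax,\nabla g(b-Ax))$. We have $\mathcal L_\beta^h\ge\mathcal L_\beta$, and both functions equal $\Theta(x)$ at $w(x)$. Hence $s\in\hat\partial\Theta(x)$ implies
$$(s,0,0)\in\hat\partial\mathcal L_\beta(w(x))\subseteq\hat\partial\mathcal L^h_\beta(w(x)).$$
Taking limits gives $\partial\Theta(x)\times\{(0,0)\}\subseteq\partial\mathcal L_\beta^h(w(x))$. So the KL inequality passes from $\mathcal L_\beta^h$ to $\Theta$ with the same $\varphi$. The inclusion also shows that KKT points are critical points of $\mathcal L^h_\beta$.

**Theorem 3.2** (Convergence rate) In Theorem 3.1, let $A$ have full column rank and let $w^k\to w^*$. Suppose that $\Theta$ has the KL property at $x^*$ with $\varphi(s)=cs^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.

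i) If $\theta\le\frac12$, then $\|w^k-w^*\|=O(\tau^k)$ for some $\tau\in(0,1)$.

ii) If $\theta>\frac12$, then $\|w^k-w^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.

**Proof.** We may assume that all $v_k$ are positive, since otherwise the iterates are eventually constant. Put $\bar\theta=\max\{\theta,\frac12\}$. As $s\downarrow0$, we have $\psi(s)=O(s^{1-\bar\theta})$ and $\psi'(s)=O(s^{-\bar\theta})$. By (3.5)–(3.8) and Lemma 3.5, there is $c_1>0$ such that, for large $k$,
$$v_k-v_{k+1}\ge c_1v_k^{2\bar\theta},\qquad\|w^{k+1}-w^*\|=O(v_k^{1-\bar\theta}).$$
If $\bar\theta=\frac12$, then $v_k$ decays geometrically. If $\theta>\frac12$, the convexity of $s\mapsto s^{1-2\theta}$ gives $v_{k+1}^{1-2\theta}-v_k^{1-2\theta}\ge(2\theta-1)c_1$. Hence $v_k=O(k^{-1/(2\theta-1)})$. □

Next we show that $\beta^*$ cannot be lowered and that the range of $\alpha$ cannot be enlarged.

**Theorem 3.3** (Sharpness) Fix $\ell>0$, $\rho\ge0$ and $L_h\in[1,\infty]$. Suppose that either $\alpha\in(0,2)$ and $0<\beta<\beta^*$, or $\alpha\ge2$ and $\beta>0$. Then there is an instance with $n=m=2$, $A=-I$ and $b=0$ such that:

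i) $f$ is the indicator function of a nonempty finite set, and $g$ is semialgebraic with curvature in $[-\rho,\ell]$;

ii) $h$ is a quadratic form satisfying Assumption A ii);

iii) (1.3) has a periodic run in which $\|y^k\|=1$, $y^{k+1}\ne y^k$, and every subproblem has a unique solution.

**Proof.** Let $f$ be the indicator of a finite set $X$, and let $h(v)=\frac12\langle Hv,v\rangle$. The $x$-step selects a point of $X$ nearest to $y^k-\lambda^k/\beta$. If the $y$-subproblem is strongly convex, the other two steps are equivalent to

$$\lambda^{k+1}=\nabla g(y^{k+1}),\qquad\lambda^{k+1}-\lambda^k=\beta H\big(\alpha x^{k+1}-y^{k+1}-(\alpha-1)y^k\big). \tag{3.9}$$

For $\alpha\ge2$, take $g=0$, $H=I$ and $X=\{\pm(1-2/\alpha)\}$. Then $y^k=(-1)^k$, $\lambda^k=0$ and $x^{k+1}=(-1)^k(1-2/\alpha)$ form the required run.

Now let $\alpha\in(0,2)$. We make two reductions.

- An example for a penalty $\beta'>\beta$ becomes one for $\beta$ when $g$ and the multipliers are multiplied by $\beta/\beta'$. So we may assume that $\beta\ne\ell$.
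- If $\beta\le\rho$, replace $\rho$ by some $\rho'\in(\sigma\beta/2,\beta)$. This shrinks the class of functions, and $\beta$ stays below the new threshold by Lemma 3.1 i). So we may assume that $\beta>\rho$, which makes every $y$-subproblem strongly convex.

*Case 1: $N_\beta(z)<0$ for some $z\in\mathbb D$.* Then $z\ne0$ and $z\ne\beta$. Choose $\mu>0$ in $[\nu,1]$ such that $N_\beta(z)$ remains negative when $\nu$ is replaced by $\mu$. Put
$$q=\frac{1+\mu}2z-\frac{1-\mu}2|z|\frac{\beta-z}{|\beta-z|},\qquad U=-\frac{\sigma\beta+2q}{\alpha\beta}.$$
Then $\langle z-q,q-\mu z\rangle=0$, and the choice of $\mu$ gives $\langle\beta-z,U\rangle>0$.

By Lemma 2.2 there are symmetric $2\times2$ matrices $S$ and $M$, with spectra in $[-\rho,\ell]$ and $[\mu,1]$ respectively, such that $S$ maps $1$ to $z$ and $M$ maps $z$ to $q$. Take
$$g(y)=\tfrac12\langle Sy,y\rangle,\qquad H=M^{-1},\qquad X=\{U,-U\},$$
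$$y^k=(-1)^k,\qquad\lambda^k=(-1)^kz,\qquad x^{k+1}=(-1)^kU .$$
Since $\langle\beta-z,U\rangle>0$, the point $x^{k+1}$ is the unique point of $X$ nearest to $y^k-\lambda^k/\beta$. Moreover $\beta H(\alpha U+\sigma)=-2Hq=-2z$, so (3.9) holds.

*Case 2: $N_\beta\ge0$ on $\mathbb D$.* If $\beta<\ell$, then $N_\beta(\ell)<0$, so here $\beta>\ell$. We have $\Delta(\beta)<0$, whereas $P_\beta=N_\beta\ge0$ on $\partial\mathbb D$. By Lemma 3.1 ii), there is a real $t\in(-\rho,\ell)$ with $P_\beta(t)<0$. For this $t$,
$$N_\beta(t)=\min_{\mu\in[\nu,1]}(\beta-t)(\sigma\beta+2\mu t).$$
We can therefore choose $\mu>0$ in $[\nu,1]$, and then $\kappa$, such that
$$0\le\kappa_0:=\frac{(\beta-t)(\sigma\beta+2\mu t)}{2\alpha\beta}<\kappa<\frac{Q(t)}2,\qquad\kappa-\kappa_0<\beta-t .$$
For an integer $K\ge3$ put
$$\vartheta=\frac{2\pi}K,\qquad\zeta=e^{i\vartheta},\qquad G=t-i\kappa\vartheta,\qquad U=1+\frac{(\zeta-1)(\beta+\mu G)}{\alpha\beta}.$$
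As $K\to\infty$,
$$\arg\frac{\ell-G}{G+\rho}=\frac{\kappa}{Q(t)}\vartheta+O(\vartheta^2),$$
$$\arg\frac U{\beta-G}=\Big(\frac{\beta+\mu t}{\alpha\beta}-\frac\kappa{\beta-t}\Big)\vartheta+O(\vartheta^2)=\Big(\frac12-\frac{\kappa-\kappa_0}{\beta-t}\Big)\vartheta+O(\vartheta^2).$$
Fix $K$ so large that $U\neq0$ and both arguments lie in $(-\vartheta/2,\vartheta/2)$.

Let $W=(G+\rho)/(\ell+\rho)$, and let $\mathcal P$ be the convex hull of the points $W\zeta^j$, a regular $K$-gon. Following [16], define
$$g(y)=\frac\ell2\|y\|^2-\frac{\ell+\rho}2\operatorname{dist}(y,\mathcal P)^2 .$$
This function is semialgebraic. It has curvature in $[-\rho,\ell]$, because both $\operatorname{dist}(y,\mathcal P)^2$ and
$$\|y\|^2-\operatorname{dist}(y,\mathcal P)^2=\max_{v\in\mathcal P}\big(2\langle v,y\rangle-\|v\|^2\big)$$
are convex in $y$. Its gradient is $(\ell+\rho)\Pi_{\mathcal P}(y)-\rho y$, where $\Pi_{\mathcal P}$ is the projection onto $\mathcal P$.

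The normal cone of $\mathcal P$ at $W$ consists of the vectors making an angle at most $\vartheta/2$ with $W$. By the first argument bound, it contains $1-W=(\ell-G)/(\ell+\rho)$. Thus $\Pi_{\mathcal P}(1)=W$, and by symmetry $\nabla g(\zeta^k)=G\zeta^k$.

Finally take $H=\mu^{-1}I$, $X=\{U\zeta^j:0\le j<K\}$ and
$$y^k=\zeta^k,\qquad\lambda^k=G\zeta^k,\qquad x^{k+1}=U\zeta^k .$$
By the second argument bound, $x^{k+1}$ is the unique point of $X$ nearest to $(\beta-G)\zeta^k/\beta$. The definition of $U$ gives $(\beta/\mu)(\alpha U-\zeta-\alpha+1)=G(\zeta-1)$, so (3.9) holds. □

In these examples $\Theta$ is semialgebraic with bounded sublevel sets and $A$ is invertible. Only the conditions on $\alpha$ and $\beta$ in Theorem 3.1 fail.

The D-Lipschitz condition is more restrictive than the curvature bound it implies. The next result shows that it nevertheless has the same threshold.

**Corollary 3.1** Fix $L>0$ and $1\le L_h<\infty$. Consider the class of instances in which $f$ is proper and lower semicontinuous, $h$ is twice differentiable and satisfies Assumption A ii), and $\nabla g$ is D-Lipschitz with constant $L$.

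i) If $\alpha\in(0,2)$ and $\beta>\omega(\alpha,L_h)LL_h$, then the conclusions of Theorems 3.1 and 3.2 hold under their boundedness, KL and rank hypotheses.

ii) If $\alpha\in(0,2)$ and $0<\beta<\omega(\alpha,L_h)LL_h$, or if $\alpha\ge2$ and $\beta>0$, then some semialgebraic instance in the class, with $A=-I$, has a nonconvergent periodic run.

**Proof.** Part i) follows from Lemma 3.2 i) with $\rho=\ell=LL_h$. For $\alpha\ge2$, the example with $g=0$ already belongs to the class.

In the remaining case $\omega\ge2/\sigma>1$, so we can choose $\ell$ with $\beta/\omega<\ell<\min\{\beta,LL_h\}$. Take the instance $(f,g,h)$ of Theorem 3.3 with $\rho=\ell$. After a rotation, $h(v)=\frac12(a_1v_1^2+a_2v_2^2)$ with $a_i\in[1,L_h]$. We will cut off $g$ and move it to a region where a modified kernel has Hessian $L_hI$.

Let $\chi_0:\mathbb R^2\to[0,1]$ be a semialgebraic $C^2$ function equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$. Put
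$$\chi(y)=\frac1J\sum_{j=1}^J\chi_0(2^{-j}y).$$
Then $\chi$ has compact support and equals $1$ for $\|y\|\le2$. At each point, at most one summand has nonzero first or second derivatives. Hence, for $\|y\|\ge2$,
$$\|\nabla\chi(y)\|\le\frac {C_1}{J\|y\|},\quad\|\nabla^2\chi(y)\|\le\frac {C_1}{J\|y\|^2},\quad\|\nabla g(y)\|\le C_1\|y\|,\quad|g(y)|\le C_1\|y\|^2,$$
with $C_1$ independent of $J$. The map $\nabla(\chi g)$ is locally Lipschitz, and by the product rule its derivative has norm at most $\ell+3C_1^2/J$ almost everywhere. Fix $J$ so that this bound is less than $\min\{\beta,LL_h\}$.

Let $\tilde h(v)=h_1(v_1)+h_2(v_2)$, where $h_i$ is the $C^2$ function such that $h_i(t)=a_it^2/2$ for $t\le0$, $h_i''$ is affine on $[0,1]$, and $h_i''=L_h$ on $[1,\infty)$. Then $\tilde h$ is semialgebraic and satisfies Assumption A ii). Let $T=(\tau,\tau)$ and
$$\tilde f=f(\cdot-T),\qquad\tilde g=(\chi g)(\cdot-T).$$
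For large $\tau$, the support of $\tilde g$ lies in the interior of $E=[1,\infty)^2$. If a fraction $\gamma$ of a segment $[y,y']$ lies in the convex set $E$, then
$$\|\nabla\tilde g(y)-\nabla\tilde g(y')\|\le LL_h\gamma\|y-y'\|,\qquad\langle\nabla\tilde h(y)-\nabla\tilde h(y'),y-y'\rangle\ge L_h\gamma\|y-y'\|^2 .$$
So $\nabla\tilde g$ is D-Lipschitz with constant $L$ relative to $\tilde h$.

Consider the translated sequence $(x^k+T,y^k+T,\lambda^k)$. It satisfies the $x$-step, and $\nabla\tilde g(y^k+T)=\lambda^k$. Both arguments of the kernel in (1.3) are shifted by $-\alpha T$. For large $\tau$ they lie in the negative quadrant, where $\tilde h=h$ is quadratic, so the multiplier update is unchanged. The $y$-subproblems are strongly convex because $\nabla\tilde g$ has Lipschitz constant less than $\beta$. The translated sequence is therefore a run of (1.3) for $(\tilde f,\tilde g,\tilde h)$. □

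Our last theorem removes the global curvature bound. Its penalty condition is sufficient, and we do not claim that it is sharp.

**Theorem 3.4** (Locally Lipschitz gradients) Let Assumption A i) and ii) hold, and let $\nabla g$ be locally Lipschitz.

i) Suppose that $\nabla g$ is $\ell$-Lipschitz on a convex set $B$ containing $y^k$ and $u^{k+1}$ for all $k\ge1$, and that

$$\beta>\ell\max\Big\{2,\ \frac{2+\alpha}{2-\alpha}\Big\}. \tag{3.10}$$

Then the conclusions of Theorems 3.1 and 3.2 hold under their boundedness, KL and rank hypotheses.

ii) Suppose that $f$ and $g$ are bounded below and that $\Theta$ has bounded sublevel sets. Let $x^0\in\operatorname{dom}f$, $y^0=b-Ax^0$ and $\lambda^0=\nabla g(y^0)$. Then there is $\beta_0$, independent of $h$, such that for all $\beta>\beta_0$ the sequence $\{w^k\}$ is bounded and the suppositions of i) hold.

**Proof.** i) It suffices to verify (D). Consider a step with $y^k,y^{k+1}\in B$ and $\lambda^k=\nabla g(y^k)$. If $d\ne0$, put
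$$s=\frac{\|p\|}{\beta\|d\|}\le\frac\ell\beta<\frac12,\qquad t=\frac{\|\beta d-p\|}{\beta\|d\|}\ge1-s .$$
Using (3.3) with $\nu=0$, we get
$$\begin{aligned}\langle\beta d-p,\beta d+q\rangle&\ge\langle\beta d-p,\beta d+\tfrac12p\rangle-\tfrac12\|p\|\|\beta d-p\|\\&=\beta^2\|d\|^2\Big(\frac34-s^2+\frac{(t-s)^2}4\Big)\ge\beta^2\|d\|^2(1-s).\end{aligned}$$
Also $D_g(y^k,y^{k+1})\ge-\frac\ell2\|d\|^2$. Hence (3.4) yields

$$V_k-V_{k+1}\ge\frac{(2-\alpha)\beta-(2+\alpha)\ell}{2\alpha}\|d\|^2 . \tag{3.11}$$

This also holds when $d=0$, so (D) follows from (3.10).

ii) The set $Y=\{b-Ax:\Theta(x)\le\Theta(x^0)\}$ is bounded. Let $B$ be a closed ball containing all points within distance $2$ of $Y$. Let $\ell$ be a Lipschitz constant of $\nabla g$ on $B$, and let $\Lambda=\max_B\|\nabla g\|$. We take $\beta$ to satisfy (3.10) and two further lower bounds, specified below, which depend neither on $k$ nor on $h$. We prove by induction that
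$$\operatorname{dist}(y^k,Y)\le1,\qquad V_k\le\Theta(x^0).$$
For $k=0$ we have $y^0\in Y$ and $V_0\le\mathcal L_\beta(x^0,y^0,\lambda^0)=\Theta(x^0)$.

Assume the claim for $k$. The definition of $V_k$ gives
$$\tfrac\beta2\|r\|^2-\Lambda\|r\|\le\Theta(x^0)-\inf f-\inf g ,$$
so $\|r\|\le\frac12$ if $\beta$ is large. Then $u^{k+1}\in B$, and $\Theta(x^{k+1})\le V_k$ as in Lemma 3.5. Hence $u^{k+1}\in Y$.

The point $\bar y=y^k+\alpha r$ lies in $B$, and the Bregman term of the $y$-subproblem vanishes there. Put $e=y^{k+1}-\bar y$. Comparing the subproblem values at $y^{k+1}$ and $\bar y$ gives
$$\tfrac\beta2\|e\|^2-\Lambda\|e\|\le\max_Bg-\inf g ,$$
so $\|e\|\le\frac12$ if $\beta$ is large. Therefore $\|y^{k+1}-u^{k+1}\|=\|e+(\alpha-1)r\|\le1$, and $\operatorname{dist}(y^{k+1},Y)\le1$. Now (3.11) applies and gives $V_{k+1}\le V_k$, which completes the induction.

All $x^k$ lie in a sublevel set of $\Theta$, all $y^k$ and $u^{k+1}$ lie in $B$, and $\|\lambda^k\|\le\Lambda$. □

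**Remark 3.2** The parameter conditions of [14] force $\frac23<\alpha<2$ and
$$\beta>\frac{6+\max\{\alpha,1\}}{2\alpha-4|1-\alpha|}\,LL_h^3\ge\frac{2+\alpha}{2-\alpha}\,LL_h^3 .$$
In view of Remark 3.1, Corollary 3.1 i) therefore contains [14, Theorem 3.1]. If $L_h$ in [14] is read as a constant valid only on a ball containing the points $y^k$ and $u^{k+1}$, then Theorem 3.4 i) contains it. Our proofs use none of the lemmas of [14]. In particular they avoid inequality (3.13) there, which treats $x^{k+1}$ as a minimizer of $\mathcal L_\beta^h(\cdot,y^k,\lambda^k)$ although the scheme minimizes $\mathcal L_\beta(\cdot,y^k,\lambda^k)$.

## 4. Conclusion

For a smooth term with curvature in $[-\rho,\ell]$, a differentiable 1-strongly convex kernel and $\alpha\in(0,2)$, the worst-case behavior of the generalized Bregman ADMM is governed by the sign of $\min_{\mathbb D}P_\beta$. A positive sign gives sufficient descent, and then convergence under boundedness, the KL property of the objective and full column rank of $A$. A negative sign gives a periodic run on a planar semialgebraic instance. Under the D-Lipschitz condition with finite $L_h$, the resulting threshold is $\omega(\alpha,L_h)LL_h$. The behavior exactly at the threshold, and the sharp threshold for one prescribed non-Euclidean kernel, are not determined here.
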